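\documentclass[11pt,letterpaper]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{float,algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1:}}
\newcommand{\QEDA}{\hfill\hbox{\vrule width1.0ex height1.0ex}}

\begin{document}
\title{Optimal Proximal Algorithms for Integration and\\ Parallel Sampling with Non-smooth Potentials}
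\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study densities proportional to $\exp(-f(x)-\mu\|x-x^0\|^2/2)$, where $f$ is convex, $M$-Lipschitz and accessed through values and subgradients. These are the densities behind the restricted Gaussian oracle. Let $\kappa=M^2/\mu$. We compute the partition function to relative error $\eps$ with $\tO(\kappa/\eps^2)$ queries and prove that $\Omega(\kappa/\eps^2)$ queries are necessary. Annealing with existing samplers takes $\tO(\kappa^2/\eps^2)$ queries. We also draw a sample in $\tO(\kappa^{1/3})$ rounds of parallel queries and prove that this exponent is optimal. The dimension enters both upper bounds only through logarithms. Both algorithms rest on a finite-dimensional form of the Parisi--Sourlas dimensional reduction, which expresses the log-partition function as the Gaussian average of a Moreau envelope.
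\end{abstract}

\section{Introduction}\label{sec:intro}

An unnormalized density poses two computational problems: drawing a sample from it, and finding its normalizing constant, also called the partition function. The first underlies posterior inference and private learning. The second gives the evidence of a Bayesian model, the free energy of a physical system, or the volume of a convex body. Their counterparts in optimization are finding a minimizer and finding the minimum value.

For non-smooth convex functions, the basic optimization step is the proximal mapping. Its sampling version is the restricted Gaussian oracle (RGO) of \cite{LST}, which draws from the density proportional to $\exp(-f(x)-\|x-y\|^2/(2\eta))$. Liang and Chen \cite{LC} implemented this oracle for every convex $M$-Lipschitz $f$ on $\R^d$ by a proximal bundle method followed by rejection sampling, for stepsizes $\eta\le 1/(64M^2d)$. Larger stepsizes are reached by a Markov chain that calls the oracle repeatedly. A stronger oracle, introduced in \cite{Mou}, returns the partition function as well. Liang and Chen set it aside as unrealistic for general potentials.

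This leaves a gap between sampling and optimization. The value of a proximal subproblem can be found to constant accuracy with $\cO(M^2\eta)$ subgradient queries, whereas annealing needs the square of this number for the partition function. Moreover, the Markov chain is sequential, and it is unclear how many of its queries must wait for earlier answers.

{\bf Our contributions.} We settle both questions up to logarithmic factors. Write $\mu=1/\eta$ and $\kappa=M^2/\mu\ge1$.
\begin{itemize}
\item The partition function can be computed to relative error $\eps$ with $\tO(\kappa/\eps^2)$ queries and $\tO(d)$ arithmetic operations per query (Theorem \ref{thm:Z}). No algorithm can use fewer than $\Omega(\kappa/\eps^2)$ queries (Theorem \ref{thm:Zlower}). At constant accuracy, integration therefore costs about as much as the proximal subproblem.
\item A sample within total variation distance $\eps$ can be drawn in $\tO(\kappa^{1/3})$ rounds of polynomially many queries (Theorem \ref{thm:par}). No algorithm can use fewer than $\tilde\Omega(\kappa^{1/3})$ such rounds (Theorem \ref{thm:parlower}).
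\end{itemize}
Here $\tO$ hides powers of $\log(d\kappa/\eps)$. We also give upper bounds for potentials without the quadratic term (Theorems \ref{thm:Zconvex} and \ref{thm:parconvex}).

Neither algorithm relies on the mixing of a Markov chain. Both work with a proximal subproblem in $\tO(d)$ variables whose center is Gaussian. Its solution gives a sample, and its expected value gives the log-partition function. Solving it for many centers and averaging would again cost $\kappa^2$ queries. Instead, we compute its value at a single center and correct that value by gradients taken along Gaussian arcs, for which mostly crude solutions suffice. For parallel sampling, we prove that smoothing $f$ at radius $r$ moves the solution by only $\tO(Mr)$ when $\mu=1$, although it may change $f$ by an amount of order $Mr\sqrt d$.

{\bf Related Work.} The sampler of \cite{LC} uses $\tO(\kappa d)$ queries. This was improved to $\tO(\kappa)$ in \cite{GLL}; see also \cite{FYC,CCDR}. Thermodynamic integration estimates the partition function from $\tO(\kappa/\eps^2)$ samples. Table \ref{tab:t1} lists the resulting bounds. Its second column of bounds is the best we know of without polynomial dependence on $d$.

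\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Task & from \cite{LC} & from \cite{FYC,GLL} & this paper & lower bound\\
\hline
partition function (queries) & $\tO(\kappa^2d/\eps^{2})$ & $\tO(\kappa^2/\eps^{2})$ & $\tO(\kappa/\eps^{2})$ & $\Omega(\kappa/\eps^{2})$\\
\hline
one sample (rounds) & $\tO(\kappa d)$ & $\tO(\kappa)$ & $\tO(\kappa^{1/3})$ & $\tilde\Omega(\kappa^{1/3})$\\
\hline
\end{tabular}
\caption{Bounds for a convex $M$-Lipschitz potential with a quadratic term, where $\kappa=M^2/\mu$.}\label{tab:t1}
\end{table}

General log-concave integration costs a polynomial in $d$ \cite{CV,KV}. For smooth well-conditioned potentials, Ge, Lee and Lu \cite{GeLL} obtained $\tO(d^{4/3}/\eps^2)$ queries by multilevel Monte Carlo, together with a lower bound nearly linear in $d$. The subpolynomial samplers of \cite{Guo,OpenAI} and the parallel results of \cite{ACV,Dog} also concern smooth potentials.

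Our starting point is the discovery of Parisi and Sourlas \cite{PS} that a random elliptic equation on the plane has a Gibbs distribution as its one-point marginal. Rigorous versions, proved by supersymmetry, are in \cite{ADG,KLP}. We need a finite-dimensional version with error bounds, and we prove one by Gaussian integration by parts. Randomly perturbed optimization has also been used for sampling and counting in discrete models \cite{BS,HJ,PY}. The integration algorithm combines the Maurey--Pisier interpolation \cite{Pisier} with the multilevel estimator \cite{Giles} of Moreau gradients due to Asi et al.\ \cite{Asi}. The parallel algorithm uses the acceleration theorem of Bubeck et al.\ \cite{BJLLS} and the reweighted gradients of \cite{BJLLS,ReSQue}; see also \cite{Ball}. The parallel lower bound is a reduction to that of \cite{BJLLS}. The lower bound for integration adapts random matrix arguments for matrix-vector queries \cite{JPWZ,SER}.

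{\bf Organization.} Section \ref{sec:formulation} defines the problem and the lifted proximal subproblem. Section \ref{sec:key} relates that subproblem to the target density. Section \ref{sec:Z} treats the partition function, and Section \ref{sec:par} treats parallel sampling. Section \ref{sec:conclusion} discusses what remains open. The appendices contain auxiliary facts and the remaining proofs.

\section{Problem formulation and lifted proximal subproblem}\label{sec:formulation}

Throughout, $f:\R^d\to\R$ is {\bf convex and $M$-Lipschitz continuous}. A query at $x$ returns $f(x)$ and a subgradient $f'(x)$, where $f'$ is a measurable selection. A round is a batch of queries chosen before any of them is answered. Algorithms may be randomized and use exact real arithmetic.

\begin{definition}
Given $x^0\in\R^d$ and $\mu>0$, let $g=f+\mu\|\cdot-x^0\|^2/2$. The partition function is $Z=\int e^{-g(x)}dx$. The RGO for $f$ with center $x^0$ and stepsize $1/\mu$ returns a sample from $e^{-g}/Z$.
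\end{definition}

We assume $\kappa=M^2/\mu\ge1$. An affine change of variables reduces the problem to
\[
x^0=0,\qquad \mu=1,\qquad M=\sqrt\kappa\ge1,
\]
and we use this normalization except when treating potentials without a quadratic term. With $\gamma=\mathcal N(0,I_d)$, put
\[
\cF(f)=-\log\int e^{-f}d\gamma,\qquad \pi_f=e^{\cF(f)-f}\gamma .
\]
Then $\pi_f$ is the target, and $\log Z$ equals $-\cF(f)$ plus a known constant. We write $\|\cdot\|$ for Euclidean and Frobenius norms, $\|\cdot\|_\op$ for operator norms, and $W_1$ for the Wasserstein distance of order one. The letters $c$ and $C$ denote positive universal constants.

We now define the subproblem. Fix an integer $\ell\ge2$ and set
\[
T=\ell^2,\qquad A=T^2,\qquad \T=(\R/T\Z)^2,\qquad k(z)=e^{-\pi\|z\|^2}\quad(z\in\R^2).
\]
For $q\in\Z^2$ and $z\in\T$, let
\[
b_q(z)=\frac1T\,e^{-\pi\|q\|^2/(2T^2)}\left(\cos\frac{2\pi\inner qz}{T}+\sin\frac{2\pi\inner qz}{T}\right).
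\]
Let $b^\infty(z)$ be the sequence $(b_q(z))_{q\in\Z^2}$. Keep its $m=(2\ell^3+1)^2$ entries with $\|q\|_\infty\le\ell^3$ and rescale them to a unit vector $b(z)\in\R^m$. When the two are compared, $b(z)$ is padded with zeros.

\begin{definition}
Let $\E_z$ denote the average over uniform $z\in\T$. For $X,G,Y\in\R^{d\times m}$, set
\begin{equation}\label{eq:lift}
F_f(X)=\E_z f(Xb(z)),\qquad \Psi_{f,G}(Y)=F_f(G+Y)+\frac{1}{2A}\|Y\|^2 .
\end{equation}
The lifted proximal subproblem is to minimize $\Psi_{f,G}$. Its value is $e_f(G)$, its solution is $Y_f(G)$, and $X_f(G)=G+Y_f(G)$.
\end{definition}

Thus $e_f$ and $X_f$ are the Moreau envelope and the proximal mapping of $F_f$ with stepsize $A$. Whenever $G$ is random, its entries are independent standard Gaussians. The next lemma collects elementary properties, which are verified in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:basic}
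The following statements hold:
\begin{itemize}
\item[a)] $\sum_q b_q(z)b_q(z')=\sum_{n\in\Z^2}k(z-z'-Tn)$, $\ \partial_jb_q=(2\pi q_j/T)b_{-q}$, and $\|b(z)-b^\infty(z)\|\le e^{-\ell^2}$;
\item[b)] $F_f$ is convex and $M$-Lipschitz, $\|Y_f\|\le AM$, $\nabla e_f=-Y_f/A$, and $X_f$ is $1$-Lipschitz;
\item[c)] the law of $X_f(G)b(z)$ does not depend on $z$.
\end{itemize}
\end{lemma}

\section{Key result: the free energy as an averaged Moreau envelope}\label{sec:key}

Both of our algorithms depend on the following representation.

\begin{theorem}\label{thm:rep}
There is a universal constant $C_0$ with the following property. Let $\tau\in(0,1]$ and $\ell\ge C_0\log(2dM/\tau)$. Then every convex $M$-Lipschitz $f$ satisfies
\[
|\E e_f(G)-\cF(f)|\le M\tau,\qquad W_1\big(\mathrm{law}(X_f(G)b(z)),\pi_f\big)\le\tau\quad\text{for all }z\in\T .
\]
\end{theorem}

This section proves the main step, an approximate integration by parts formula for a smooth potential and the full sequence $b^\infty$. Appendix \ref{sec:proofs} deduces the theorem from it. Let
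\[
\bar f=f*\mathcal N(0,e^{-2\ell}I),\qquad \Lambda=e^{3\ell},\qquad \lambda=\ell^{-1/2}.
\]
The function $\bar f$ is convex and $M$-Lipschitz, its derivatives of every positive order are bounded, and $|\bar f-f|\le M\sqrt d\,e^{-\ell}$. Differentiating the Gaussian density gives $\|\nabla^2\bar f\|_\op\le Me^\ell$ and $\|\nabla^3\bar f\|_\op\le2Me^{2\ell}$. Both are at most $\Lambda$ when $C_0$ is large.

\subsection{The optimality condition and its linearization}

Let $K$ be convolution with $k$, acting on $\R^d$-valued functions on the plane. We identify an integral operator $B$ with its kernel $B(z,z')$ and write $B^{(j)}$ for the operator with kernel $(z-z')_jB(z,z')$. Matrix-valued functions act by multiplication. The next two lemmas are proved in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:resolvent}
Let $H:\T\to\R^{d\times d}$ be continuous with $0\preceq H\preceq\Lambda I$, viewed as a periodic function on $\R^2$. There is a self-adjoint operator $R$ on $L^2(\R^2;\R^d)$ that has a continuous kernel, commutes with translations by $T\Z^2$, and satisfies:
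\begin{itemize}
\item[a)] $R+RHK=R+KHR=K$;
\item[b)] $\|R(z,z')\|_\op\le3\Lambda e^{-\lambda\|z-z'\|}$;
\item[c)] $P:=I-RH$ inverts $I+KH$ on $C(\T;\R^d)$, with norm bounded independently of $H$;
\item[d)] $PK=R$ and $PK^{(j)}P^*=R^{(j)}$ for $j=1,2$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:field}
For $\psi\in C(\T;\R^d)$, let $\bar Y$ minimize
\begin{equation}\label{eq:barPsi}
\bar\Psi(Y)=\E_z\bar f(\psi(z)+Yb^\infty(z))+\frac1{2A}\|Y\|^2
\end{equation}
over square-summable families $Y=(Y_q)_{q\in\Z^2}$ of columns in $\R^d$. Then $\phi=\psi+\bar Yb^\infty$ is the unique solution in $C(\T;\R^d)$ of
\begin{equation}\label{eq:field}
\phi+K\nabla\bar f(\phi)=\psi .
\end{equation}
The map $\psi\mapsto\phi$ is smooth, with bounded first and second derivatives. Its derivative is the operator $P$ for $H=\nabla^2\bar f(\phi)$. If $\psi$ is $C^1$, then so is $\phi$, and $\partial_j\phi=P\partial_j\psi$.
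\end{lemma}

\subsection{An integration by parts formula}

Take $\psi=\sum_{q\in\Z^2}G_qb_q$ with independent $G_q\sim\gamma$. Since $\sum_q\|b_q\|_{C^1}<\infty$, we have $\E\|\psi\|_{C^1}<\infty$. The left-hand side below would vanish if $x$ had law $\pi_{\bar f}$.

\begin{proposition}\label{prop:stein}
Let $\phi$ solve \eqref{eq:field} and let $x=\phi(0)$. If $h:\R^d\to\R^d$ is bounded and $C^1$ with bounded Jacobian $Dh$, then
\[
\big|\E\big[\inner{h(x)}{x+\nabla\bar f(x)}-\tr Dh(x)\big]\big|\le Cd\Lambda^2Te^{-\ell^{3/2}}\sup\|Dh\|_\op .
\]
\end{proposition}

\begin{proof}
Put $v=\nabla\bar f(\phi)$ and $H=\nabla^2\bar f(\phi)$. Integrating by parts along rays in polar coordinates gives
\[
(Kv)(0)-v(0)=\int_{\R^2}\frac{k(z)}{2\pi\|z\|^2}\sum_{j=1}^2z_j\partial_jv(z)\,dz .
\]
This step uses that $z$ is two-dimensional. By \eqref{eq:field},
\begin{equation}\label{eq:split}
x+\nabla\bar f(x)=\psi(0)-\int_{\R^2}\frac{k(z)}{2\pi\|z\|^2}\sum_{j=1}^2z_j\partial_jv(z)\,dz .
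\end{equation}
We pair each term with $h(x)$ and integrate by parts in the Gaussian coordinates $G_{q,i}$. The bounded derivatives in Lemma \ref{lem:field} and the summability of $\|b_q\|_{C^1}$ justify this and the exchanges of sums and integrals.

Let $\mathbf e_i$ be the coordinate vectors of $\R^d$, and let $Pb_q$ be the matrix-valued function with columns $P(b_q\mathbf e_i)=\partial\phi/\partial G_{q,i}$. By Lemma \ref{lem:basic}(a),
\[
\sum_qb_q(w)b_q(w')I=\sum_nK(w,w'+Tn),\qquad \sum_qb_q(w)\partial_jb_q(w')I=2\pi\sum_nK^{(j)}(w,w'+Tn).
\]
Apply $P$ in $w$ to the first identity and in both variables to the second. Since $P$ commutes with translation by $Tn$, Lemma \ref{lem:resolvent}(d) yields
\begin{align}
\sum_q(Pb_q)(0)\,b_q(0)&=\sum_nR(0,Tn),\label{eq:sum1}\\
\sum_q(Pb_q)(0)\,(P\partial_jb_q)(z)^\top&=-2\pi\sum_n(z+Tn)_jR(0,z+Tn).\label{eq:sum2}
\end{align}
Gaussian integration by parts and \eqref{eq:sum1} give
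\begin{equation}\label{eq:ibp1}
\E\inner{h(x)}{\psi(0)}=\sum_n\E\tr\big[Dh(x)R(0,Tn)\big].
\end{equation}
Next, fix $z$ and regard $v(z)$ as a function $V(\psi)$. Its derivative is $V'[u]=H(z)(Pu)(z)$, so
$\partial_jv(z)=V'[\partial_j\psi]=\sum_{q,i}G_{q,i}V'[\partial_jb_q\mathbf e_i]$. Hence
\[
\E\inner{h(x)}{\partial_jv(z)}=\sum_q\E\tr\big[Dh(x)(Pb_q)(0)(P\partial_jb_q)(z)^\top H(z)\big]+\sum_{q,i}\E\inner{h(x)}{V''[b_q\mathbf e_i,\partial_jb_q\mathbf e_i]}.
\]
In the last sum the terms $q$ and $-q$ cancel, because $V''$ is symmetric and $\partial_jb_q=(2\pi q_j/T)b_{-q}$. By \eqref{eq:sum2},
\begin{equation}\label{eq:ibp2}
\E\inner{h(x)}{\partial_jv(z)}=-2\pi\sum_n(z+Tn)_j\,\E\tr\big[Dh(x)R(0,z+Tn)H(z)\big].
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:ibp1} and \eqref{eq:ibp2}, we obtain $\E\inner{h(x)}{x+\nabla\bar f(x)}=\sum_n\E\tr[Dh(x)\Sigma_n]$, where
\[
\Sigma_n=R(0,Tn)+\int_{\R^2}k(z)\frac{\inner z{z+Tn}}{\|z\|^2}R(0,z+Tn)H(z)\,dz .
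\]
Lemma \ref{lem:resolvent}(a) gives $\Sigma_0=(R+RHK)(0,0)=I$. For $n\ne0$, Lemma \ref{lem:resolvent}(b) gives
\[
\|\Sigma_n\|_\op\le3\Lambda^2e^{-\lambda T\|n\|}\left(1+\int_{\R^2}k(z)\Big(1+\frac{T\|n\|}{\|z\|}\Big)e^{\|z\|}dz\right)\le C\Lambda^2T\|n\|e^{-\lambda T\|n\|}.
\]
Summing over $n\neq0$ and using $\lambda T=\ell^{3/2}$ completes the proof.
\end{proof}

\section{Partition functions of non-smooth potentials}\label{sec:Z}

By Theorem \ref{thm:rep}, it suffices to estimate $\E e_f(G)$. Subsection \ref{subsec:sgd} recalls how to solve the lifted subproblem. Subsection \ref{subsec:Zstrong} gives the estimator and the matching lower bound, and Subsection \ref{subsec:Zconvex} removes the quadratic term.

\subsection{Solving the lifted subproblem}\label{subsec:sgd}

One query to $f$ provides an unbiased subgradient of $F_f$. Algorithm \ref{alg:sgd} is the stochastic subgradient method with the weights of \cite{LSB}. Each iterate solves a proximal subproblem for one aggregated cut, as in the single-cut bundle method of \cite{LGM}.

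\begin{algorithm}[H]
\caption{Solving the lifted proximal subproblem}\label{alg:sgd}
\begin{algorithmic}
\STATE 0. Given $G\in\R^{d\times m}$ and $N\ge1$, set $Y_1=0$;
\STATE 1. For $t=1,\dots,N-1$, draw $z_t$ uniformly from $\T$ and set
\[
Y_{t+1}=\frac{t-1}{t+1}Y_t-\frac{2A}{t+1}f'\big((G+Y_t)b(z_t)\big)b(z_t)^\top;
\]
\STATE 2. Return $\hat Y_N(G)=\frac{2}{N(N+1)}\sum_{t=1}^NtY_t$.
\end{algorithmic}
\end{algorithm}

Its guarantee is standard, and the short argument is recalled in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:sgd}
For every fixed $G$,
\[
\E\Psi_{f,G}(\hat Y_N(G))-e_f(G)\le\frac{8AM^2}{N},\qquad \E\|\hat Y_N(G)-Y_f(G)\|^2\le\frac{16A^2M^2}{N}.
\]
\end{lemma}

\subsection{Total complexity for strongly convex potential}\label{subsec:Zstrong}

Algorithm \ref{alg:Z} estimates $e_f(G_0)$ at one Gaussian center $G_0$. It then estimates $\E e_f(G)-e_f(G_0)$ by integrating $\nabla e_f$ along quarter circles that start at $G_0$. The velocity on such an arc is a Gaussian matrix independent of the position. An error $U$ in the gradient therefore contributes about $\|U\|$ to the estimate, with no factor of $\sqrt{dm}$.

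\begin{algorithm}[H]
\caption{Estimating the free energy $\cF(f)$}\label{alg:Z}
\begin{algorithmic}
\STATE 0. Set $\tau=\eps/(12M)$, $\ell=\lceil C_0\log(2dM/\tau)\rceil$, $J=\lceil2\log_2(240M/\eps)\rceil$, $N=2^J$ and $N_0=\lceil96A^2M^2/\eps\rceil$;
\STATE 1. Draw a standard Gaussian $G_0$ and uniform $z_1,\dots,z_N\in\T$, compute $\hat Y=\hat Y_{N_0}(G_0)$, and set
\[
S_0=\frac1N\sum_{i=1}^Nf\big((G_0+\hat Y)b(z_i)\big)+\frac1{2A}\|\hat Y\|^2;
\]
\STATE 2. For $j=1,\dots,J$, let $S_j$ be the average of $J2^{J-j}$ copies of
\[
\xi_j=-\frac{\pi}{2A}\big\langle\hat Y_{2^j}(G_\theta)-\hat Y_{2^{j-1}}(G_\theta),\dot G_\theta\big\rangle,
\]
where $G_\theta=G_0\cos\theta+G'\sin\theta$ and $\dot G_\theta=-G_0\sin\theta+G'\cos\theta$. Each copy uses a fresh standard Gaussian $G'$, a fresh uniform $\theta\in[0,\pi/2]$ and a fresh run of Algorithm \ref{alg:sgd};
\STATE 3. Return $S_0+S_1+\dots+S_J$.
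\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:Z}
Let $f$ be convex and $M$-Lipschitz, $\kappa=M^2/\mu\ge1$ and $\eps\in(0,1/2)$. With probability at least $3/4$, Algorithm \ref{alg:Z} determines $\log Z$ to additive error $\eps$. It makes
\[
\cO\left(\frac{\kappa}{\eps^2}\log^2\frac\kappa\eps+\frac\kappa\eps\log^8\frac{d\kappa}\eps\right)
\]
queries and uses $\tO(d)$ arithmetic operations per query.
\end{theorem}

\begin{proof}
There are at most $N_0+N+J^2N$ queries, and each comes with $\cO(dm)$ operations. Since $A=\ell^4$, this gives the stated cost.

Consider step 1. By Lemma \ref{lem:sgd}, the nonnegative gap $\Psi_{f,G_0}(\hat Y)-e_f(G_0)$ has mean at most $\eps/12$, and $\E\|\hat Y-Y_f(G_0)\|^2\le1$. By Lemma \ref{lem:basic}, the function $G\mapsto f(X_f(G)b(z))$ is $M$-Lipschitz and its mean $a$ does not depend on $z$. The Gaussian Poincar\'e inequality gives
\[
\E\,\E_z\big(f((G_0+\hat Y)b(z))-a\big)^2\le2M^2+2M^2\,\E\|\hat Y-Y_f(G_0)\|^2\le4M^2.
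\]
Given $G_0$ and $\hat Y$, the variable $S_0$ is an average of $N$ independent terms with mean $\Psi_{f,G_0}(\hat Y)$. Therefore
\begin{equation}\label{eq:S0}
\E|S_0-e_f(G_0)|\le\eps/12+2M/\sqrt N .
\end{equation}

Consider step 2. Given $\theta$, and without conditioning on $G_0$, the matrices $G_\theta$ and $\dot G_\theta$ are independent standard Gaussians. So any matrix $U$ determined by $G_\theta$ and the random points of Algorithm \ref{alg:sgd} satisfies
\begin{equation}\label{eq:iso}
\E\inner U{\dot G_\theta}^2=\E\|U\|^2 .
\end{equation}
Let $S=S_1+\dots+S_J$ and $\Delta=\E e_f(G)-e_f(G_0)$. Integrating $\nabla e_f=-Y_f/A$ along the arc, and telescoping with $\hat Y_1=0$, we get
\[
\Delta=-\frac\pi{2A}\E\big[\inner{Y_f(G_\theta)}{\dot G_\theta}\mid G_0\big],\qquad
\E[S\mid G_0]=-\frac\pi{2A}\E\big[\inner{\hat Y_N(G_\theta)}{\dot G_\theta}\mid G_0\big].
\]
Jensen's inequality, \eqref{eq:iso} and Lemma \ref{lem:sgd} imply $\E(\E[S\mid G_0]-\Delta)^2\le40M^2/N$. The same two estimates give $\E\xi_j^2\le240M^22^{-j}$. All copies are independent given $G_0$, so
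\[
\E\operatorname{Var}(S\mid G_0)\le\sum_{j=1}^J\frac{240M^22^{-j}}{J2^{J-j}}=\frac{240M^2}N .
\]
Thus $\E|S-\Delta|\le17M/\sqrt N$. Together with \eqref{eq:S0} and Theorem \ref{thm:rep}, this yields
\[
\E|S_0+S-\cF(f)|\le\eps/12+19M/\sqrt N+M\tau\le\eps/4 .
\]
Markov's inequality finishes the proof.
\end{proof}

Taking the median of $\cO(\log(1/\delta))$ runs lowers the failure probability to $\delta$. The next theorem, proved in Appendix \ref{sec:proofs}, shows that the joint dependence on $\kappa$ and $\eps$ is optimal.

\begin{theorem}\label{thm:Zlower}
Let $\kappa\ge1$, $0<\eps\le1/4000$ and $d=\lfloor\kappa/(200\eps)^2\rfloor$. Suppose an algorithm determines $\log Z$ to additive error $\eps$ with probability at least $3/4$ for every convex $M$-Lipschitz $f$ on $\R^d$. Then it makes more than $d/2$ queries in the worst case. This holds even if $x^0$ is known to minimize $f$.
\end{theorem}

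In particular, the oracle of \cite{Mou} has no general implementation with cost polynomial in $d$, $\kappa$ and $\log(1/\eps)$. This supports the reservation expressed in \cite{LC}.

\subsection{Total complexity for convex potential}\label{subsec:Zconvex}

For the density proportional to $e^{-f}$, we add a quadratic term as in \cite{LC}. Choosing $\mu$ proportional to $\eps$ would cost an extra factor $1/\eps$, so we extrapolate from several larger values of $\mu$. The details are in Appendix \ref{sec:proofs}.

\begin{theorem}\label{thm:Zconvex}
Let $f$ be convex and $M$-Lipschitz, and let $\nu\propto e^{-f}$ be a probability distribution. Suppose we are given $x^0$ and $\mathcal M_2\ge\E_\nu\|x-x^0\|^2$. For $\eps\in(0,1/2)$, the integral $\int e^{-f}$ can be computed to relative error $\eps$, with probability at least $3/4$, using $\tO(M^2\mathcal M_2/\eps^2)$ queries.
\end{theorem}

\section{Parallel sampling from non-smooth potentials}\label{sec:par}

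We now implement the RGO at an arbitrary stepsize in few rounds. The algorithm follows the solution of the lifted subproblem along the smoothed potentials
\[
f_r(x)=\E f\big(\sqrt{1-r^2}\,x+r\xi\big),\qquad \xi\sim\gamma,\quad 0<r\le1 .
\]
Each $f_r$ is convex and $M$-Lipschitz, and $f_1$ is constant.

\subsection{Analysis of the smoothing path}

The first result bounds the movement of the solution. Its proof uses both parts of Theorem \ref{thm:rep} to turn an optimality gap into a statement about $\pi_f$.

\begin{proposition}\label{prop:path}
We have $\cF(f_r)\ge\cF(f)$. Moreover, with $\ell$ and $\tau$ as in Theorem \ref{thm:rep},
\[
\E\|X_{f_r}(G)-X_f(G)\|^2\le2A(M^2r^2+4M\tau).
\]
\end{proposition}

\begin{proof}
Let $x,\xi\sim\gamma$ be independent, and put $y_s=sx+\sqrt{1-s^2}\,\xi$ and $a=\sqrt{1-r^2}$. Jensen's inequality gives $\E e^{-f_r(x)}\le\E e^{-f(y_a)}$, which is the first claim. The Gaussian interpolation formula
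$\frac d{ds}\E[u(x)w(y_s)]=\E\inner{\nabla u(x)}{\nabla w(y_s)}$, applied to $u=e^{-f}$ and $w=f$, gives
\[
\E\big[e^{-f(x)}(f(y_a)-f(x))\big]=\int_a^1\E\big[e^{-f(x)}\inner{\nabla f(x)}{\nabla f(y_s)}\big]ds\le(1-a)M^2\,\E e^{-f(x)}.
\]
Hence $\E_{\pi_f}(f_r-f)\le M^2r^2$. By strong convexity of $\Psi_{f_r,G}$,
\[
\frac{\|X_{f_r}(G)-X_f(G)\|^2}{2A}\le\Psi_{f_r,G}(Y_f(G))-e_{f_r}(G)=e_f(G)-e_{f_r}(G)+\E_z(f_r-f)\big(X_f(G)b(z)\big).
\]
Since $f_r-f$ is $2M$-Lipschitz, Theorem \ref{thm:rep} bounds the mean of the right-hand side by
\[
\cF(f)-\cF(f_r)+\E_{\pi_f}(f_r-f)+4M\tau\le M^2r^2+4M\tau.\qedhere
\]
\end{proof}

One round of queries describes $F_{f_r}$ on a ball of radius $r$. Acceleration then covers a distance $D$ in about $(D/r)^{2/3}$ rounds. Appendix \ref{sec:proofs} derives the following statement from \cite{BJLLS}.

\begin{proposition}\label{prop:ball}
Let $G$, $r\in(0,1)$, $\zeta\in(0,1/2)$ and $D\ge1$ be given, together with a point within distance $D$ of $Y_{f_r}(G)$. With probability at least $1-\zeta$, one can find a point within distance $\zeta$ of $Y_{f_r}(G)$ in $(D/r)^{2/3}\operatorname{polylog}(AMD/(r\zeta))$ rounds. Each round has $\operatorname{poly}(AMD/(r\zeta))$ queries.
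\end{proposition}

If the starting point is farther away than promised, we stop the method after the same number of rounds.

\subsection{Total complexity}

Algorithm \ref{alg:par} halves $r$ until it is slightly below $1/M$. Each stage covers a distance $\tO(Mr)$ and so takes $\tO(M^{2/3})$ rounds. A final rejection step, in the spirit of \cite{GLL,LC}, removes the smoothing.

\begin{algorithm}[H]
\caption{One trial of the parallel RGO}\label{alg:par}
\begin{algorithmic}
\STATE 0. Set $\eps_1=\eps/128$ and let $J$ be the least integer with $4^J\ge2M^2\log(1/\eps_1)$. Set $r_j=2^{-j}$, $r=r_J$, $\tau=\eps_1r/J$ and $\ell=\lceil C_0\log(2dM/\tau)\rceil$;
\STATE 1. Draw a standard Gaussian $G$ and set $Y^0=0$;
\STATE 2. For $j=1,\dots,J$, compute $Y^j$ from $Y^{j-1}$ by Proposition \ref{prop:ball}, with radius $r_j$, accuracy $\zeta=\tau$ and distance bound $D_j=8\sqrt A(Mr_j+1)$;
\STATE 3. Set $\hat y=(G+Y^J)b(0)$ and $n=\lceil\eps_1^{-2}\rceil$, and draw independent $x,x_1,\dots,x_n\sim\mathcal N(\sqrt{1-r^2}\,\hat y,r^2I)$;
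\STATE 4. Accept $x$ with probability $\min\{1,\exp(\frac1n\sum_{i=1}^nf(x_i)-f(x)-1)\}$.
\end{algorithmic}
\end{algorithm}

The remaining three theorems are proved in Appendix \ref{sec:proofs}.

\begin{theorem}\label{thm:par}
Let $f$ be convex and $M$-Lipschitz, $\kappa=M^2/\mu\ge1$ and $\eps\in(0,1/2)$. Run $\lceil4\log(2/\eps)\rceil$ independent trials of Algorithm \ref{alg:par} in parallel. Output the accepted point of lowest index, or any point if none is accepted. The output is within total variation distance $\eps$ of $e^{-g}/Z$. The method uses $\tO(\kappa^{1/3})$ rounds of $\operatorname{poly}(\kappa,1/\eps,\log d)$ queries.
\end{theorem}

\begin{theorem}\label{thm:parlower}
Let $\kappa\ge2$, $Q\ge1$ and $d=\lceil\kappa^{2/3}\rceil$. Suppose an algorithm makes at most $Q$ queries per round and samples within total variation distance $1/4$ of $e^{-g}/Z$ for every convex $M$-Lipschitz $f$ on $\R^d$. Then it uses at least $c\kappa^{1/3}/\log^{3/2}(Q\kappa)-C$ rounds in the worst case.
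\end{theorem}

One more rejection step handles potentials without a quadratic term.

\begin{theorem}\label{thm:parconvex}
Under the assumptions of Theorem \ref{thm:Zconvex}, a point within total variation distance $\eps$ of $\nu$ can be drawn in $\tO((M^2\mathcal M_2)^{1/3})$ rounds of $\operatorname{poly}(M^2\mathcal M_2,1/\eps,\log d)$ queries.
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For a convex Lipschitz potential with a quadratic term, the partition function costs $\tilde\Theta(\kappa/\eps^2)$ queries and the RGO costs $\tilde\Theta(\kappa^{1/3})$ rounds. The lower bounds hold in dimension polynomial in $\kappa$ and $1/\eps$, and smaller dimensions may allow faster methods. We have not optimized the logarithmic factors, which are large. Two questions are not addressed here. One is whether the parallel sampler can also be made efficient in total queries. The other is whether Theorems \ref{thm:Zconvex} and \ref{thm:parconvex} have the best dependence on $M^2\mathcal M_2$.

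\begin{thebibliography}{99}\small
\bibitem{ADG} S. Albeverio, F. C. De Vecchi, and M. Gubinelli. Elliptic stochastic quantization. \emph{Ann. Probab.}, 48, 2020.
\bibitem{ACV} N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. In \emph{COLT}, 2024.
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In \emph{NeurIPS}, 2021.
\bibitem{BGL} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem{BS} A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.}, 158, 2007.
\bibitem{BJLLS} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019. Numbering as in arXiv:1906.10655.
\bibitem{Ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
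\bibitem{ReSQue} Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In \emph{FOCS}, 2023.
\bibitem{CCDR} F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.}, 34, 1973.
\bibitem{CV} B. Cousins and S. Vempala. Gaussian cooling and $O^*(n^3)$ algorithms for volume and Gaussian volume. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem{Dog} E. Dogariu. Sharp lower bounds for parallel log-concave sampling. arXiv:2611.15849, 2026.
\bibitem{FYC} J. Fan, B. Yuan, and Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. In \emph{COLT}, 2023.
\bibitem{GeLL} R. Ge, H. Lee, and J. Lu. Estimating normalizing constants for log-concave distributions: algorithms and lower bounds. In \emph{STOC}, 2020.
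\bibitem{Giles} M. B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{GLL} S. Gopi, Y. T. Lee, and D. Liu. Private convex optimization via exponential mechanism. In \emph{COLT}, 2022.
\bibitem{Guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
\bibitem{HJ} T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.
\bibitem{JPWZ} S. Jiang, H. Pham, D. P. Woodruff, and Q. Zhang. Optimal sketching for trace estimation. In \emph{NeurIPS}, 2021.
\bibitem{KLP} A. Klein, L. J. Landau, and J. F. Perez. Supersymmetry and the Parisi--Sourlas dimensional reduction: a rigorous proof. \emph{Comm. Math. Phys.}, 94, 1984.
\bibitem{KV} Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. In \emph{STOC}, 2025.
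\bibitem{LSB} S. Lacoste-Julien, M. Schmidt, and F. Bach. A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method. arXiv:1212.2002, 2012.
\bibitem{LST} Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In \emph{COLT}, 2021.
\bibitem{LC} J. Liang and Y. Chen. A proximal algorithm for sampling from non-smooth potentials. arXiv preprint, 2021.
\bibitem{LGM} J. Liang, V. Guigues, and R. D. C. Monteiro. A single cut proximal bundle method for stochastic convex composite optimization. \emph{Math. Program.}, 2024.
\bibitem{MG} L. Mackey and J. Gorham. Multivariate Stein factors for a class of strongly log-concave distributions. \emph{Electron. Commun. Probab.}, 21, 2016.
\bibitem{Mou} W. Mou, N. Flammarion, M. J. Wainwright, and P. L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. \emph{J. Mach. Learn. Res.}, 23, 2022.
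\bibitem{OpenAI} OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math, 2026.
\bibitem{PY} G. Papandreou and A. Yuille. Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.
\bibitem{PS} G. Parisi and N. Sourlas. Random magnetic fields, supersymmetry, and negative dimensions. \emph{Phys. Rev. Lett.}, 43, 1979.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206. Springer, 1986.
\bibitem{SER} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\end{thebibliography}

\appendix

\section{Technical results}

We use the standard Gaussian concentration, Poincar\'e, log-Sobolev and transport inequalities, as found in \cite{BGL}.

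\begin{lemma}\label{lem:facts}
Let $f$ and $\bar f$ be convex and $M$-Lipschitz. Then:
\begin{itemize}
\item[a)] $W_1(\pi_f,\gamma)\le M$;
\item[b)] $W_1(\pi_f,\pi_{\bar f})\le2\sqrt{\sup|f-\bar f|}$;
\item[c)] $\E_{\pi_f}g\le\min g+d$, where $g=f+\|\cdot\|^2/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Talagrand's inequality gives $W_1^2\le2\,\mathrm{KL}$ when the reference measure is $1$-strongly log-concave. The log-Sobolev inequality gives $2\,\mathrm{KL}(\pi_f\|\gamma)\le M^2$, which proves (a). Comparing densities gives $\mathrm{KL}(\pi_f\|\pi_{\bar f})\le2\sup|f-\bar f|$, which proves (b). If $x^*$ minimizes $g$, convexity and integration by parts give $\E_{\pi_f}g-g(x^*)\le\E_{\pi_f}\inner{\nabla g(x)}{x-x^*}=d$.
\end{proof}

The next lemma is Stein's method with derivative bounds of the type proved in \cite{MG}.

\begin{lemma}\label{lem:steinfactor}
Let $\bar f$ and $\Lambda$ be as in Section \ref{sec:key}, and set $\mathcal Lu(x)=\Delta u(x)-\inner{x+\nabla\bar f(x)}{\nabla u(x)}$. Suppose an integrable random vector $x$ satisfies $|\E\mathcal Lu(x)|\le\theta\sup\|\nabla^2u\|_\op$ for every $u\in C^2$ with bounded gradient and Hessian. Then $W_1(\mathrm{law}(x),\pi_{\bar f})\le2\sqrt d/\Lambda+2\Lambda\theta$.
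\end{lemma}

\begin{proof}
Convolve a $1$-Lipschitz test function with $\mathcal N(0,\Lambda^{-2}I)$. This changes it by at most $\sqrt d/\Lambda$ and gives $u$ with $\|\nabla u\|\le1$ and $\|\nabla^2u\|_\op\le\Lambda$. Let $u_t(y)=\E u(y_t)$, where $y_t$ is the diffusion with generator $\mathcal L$ started at $y$. The first and second derivatives $\alpha_t,\beta_t$ of $y_t$ with respect to $y$, in a fixed unit direction, satisfy
\[
\dot\alpha_t=-(I+\nabla^2\bar f(y_t))\alpha_t,\qquad\dot\beta_t=-(I+\nabla^2\bar f(y_t))\beta_t-\nabla^3\bar f(y_t)[\alpha_t,\alpha_t],\qquad\beta_0=0 .
\]
Hence $\|\alpha_t\|\le e^{-t}$ and $\|\beta_t\|\le\Lambda e^{-t}$. It follows that $\|\nabla u_t\|\le e^{-t}$ and $\|\nabla^2u_t\|_\op\le2\Lambda e^{-t}$. Since $\pi_{\bar f}$ is invariant, $|\E_{\pi_{\bar f}}u-\E u(x)|=|\int_0^\infty\E\mathcal Lu_t(x)\,dt|\le2\Lambda\theta$.
\end{proof}

We quote two results of Bubeck et al. The first is their Theorem 7 for a power function $\omega$ and zero relative oracle error.

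\begin{theorem}[Theorem 7 of \cite{BJLLS}]\label{thm:acc}
Let $h$ be a convex twice differentiable function on a Euclidean space, with a minimizer of norm at most $D$. Let $\omega(s)=\beta s^p$ with $\beta>0$ and $p\ge1$. Let $0<\upsilon\le10^{20}p^4D^3\omega(80D)$ and $\delta=\upsilon/(10^{20}p^2D)$. Suppose that, given $x$, an oracle returns a vector within $\delta$ of $\nabla h(x)$ and a point $y$ with
\[
\big\|\nabla h(y)+\omega(\|y-x\|)(y-x)\big\|\le\delta .
\]
Then, for every integer $n\ge1$, a point with optimality gap at most $\max\{\upsilon,32\,\omega(40Dn^{-3/2})D^2/n^2\}$ can be found with $n\big(6+\log_2[10^{20}p^6D^2\omega(10^5p^2D)/\upsilon]\big)^2$ oracle calls.
\end{theorem}

The second is their Theorem 1 with failure probability $1/4$. The Lipschitz constant is read off from their construction, which is a supremum of affine functions with slopes of norm at most $4$.

\begin{theorem}[Theorem 1 of \cite{BJLLS}]\label{thm:shield}
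Let $N$ be larger than a universal constant, and suppose that $N\log N\sqrt{(12\log d+4\log(4Q))/d}\le1/4$. There is a random convex $4$-Lipschitz function $h$ on $\R^d$, with minimum $h^*$ over the unit ball, such that the following holds. For every algorithm that makes $N$ rounds of at most $Q$ queries in the unit ball, with probability at least $3/4$ all queried points $u$ satisfy $h(u)-h^*\ge1/(4\sqrt N)$.
\end{theorem}

\section{Missing proofs}\label{sec:proofs}

\pf{Lemma \ref{lem:basic}}
a) We have $(\cos s+\sin s)(\cos t+\sin t)=\cos(s-t)+\sin(s+t)$, and the sine terms cancel between $q$ and $-q$. The first identity is then Poisson summation, since $k$ is its own Fourier transform. The second follows by differentiation.

The same cancellation shows that the norms of the truncated and the full sequence do not depend on $z$. They are
\[
\sigma=\frac1T\sum_{|i|\le\ell^3}e^{-\pi i^2/T^2},\qquad\sigma_\infty=\frac1T\sum_{i\in\Z}e^{-\pi i^2/T^2}=\sum_{n\in\Z}e^{-\pi T^2n^2}.
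\]
Here $1\le\sigma_\infty\le1+e^{-\pi\ell^2}$ and $0\le\sigma_\infty-\sigma\le2\int_\ell^\infty e^{-\pi t^2}dt\le e^{-\pi\ell^2}$. So
\[
\|b(z)-b^\infty(z)\|^2=(1-\sigma)^2+\sigma_\infty^2-\sigma^2\le4e^{-\pi\ell^2}\le e^{-2\ell^2}.
\]

b) The first claim follows from $\|b(z)\|=1$. The others are standard properties of the proximal mapping of a convex $M$-Lipschitz function.

c) A shift of $z$ rotates each pair $(b_q,b_{-q})$, so $b(z+w)=U_wb(z)$ with $U_w$ orthogonal. Thus $F_f(XU_w)=F_f(X)$, and $X_f(GU_w)=X_f(G)U_w$ by uniqueness. Therefore $X_f(G)b(w)=X_f(GU_w)b(0)$, and $GU_w$ has the law of $G$.
\QEDA

\pf{Lemma \ref{lem:resolvent}}
Let $S=H^{1/2}$. Since $K$ is positive semidefinite, we may define
\[
R=K-KS(I+SKS)^{-1}SK .
\]
This operator is self-adjoint and commutes with translations by $T\Z^2$. Its kernel is continuous because $z\mapsto k(\cdot-z)$ is continuous in $L^2$.

a) We have $RS=KS(I+SKS)^{-1}$, so $RHK=K-R$. Taking adjoints gives the other identity.

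b) We use the argument of Combes and Thomas \cite{CT}. For $a\in\mathbb C^2$, let $K_a$ be convolution with $k_a(z)=e^{a\cdot z}k(z)$. For real $a$ with $\|a\|\le\lambda$, its Fourier multiplier is
\[
\hat k_a(\omega)=\exp\big(\|a\|^2/(4\pi)-\pi\|\omega\|^2-ia\cdot\omega\big).
\]
The real part is nonnegative if $\|\omega\|\le\pi/(2\lambda)$. Otherwise the modulus is at most $2e^{-\pi^3\ell/4}\le1/(2\Lambda)$. An imaginary part of $a$ only translates the multiplier. Hence
\[
\operatorname{Re}\inner u{(I+SK_aS)u}\ge\|u\|^2/2\qquad\text{whenever }\|\operatorname{Re}a\|\le\lambda,
\]
and $I+SK_aS$ has an inverse of norm at most $2$ on this tube.

Define $R_a$ like $R$, with $K_a$ in place of $K$. For fixed $z$ and $z'$, the kernel $R_a(z,z')$ is continuous in $a$ on the tube and analytic inside it. For imaginary $a$, conjugation by the unitary multiplier $e^{a\cdot z}$ gives $R_a(z,z')=e^{a\cdot(z-z')}R(z,z')$. By analytic continuation, this holds on the whole tube. For real $a$ in the tube, $\|k_a\|_\infty\le2$ and $\|k_a\|_{L^2}\le1$, so $\|R_a(z,z')\|_\op\le2+2\Lambda\le3\Lambda$. Now take $a$ of length $\lambda$ in the direction of $z-z'$.

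c) By (b), the kernels act on bounded functions, and $P$ maps $C(\T;\R^d)$ to itself with norm at most $1+6\pi\Lambda^2/\lambda^2$. The kernel identities in (a) give $P(I+KH)=(I+KH)P=I$.

d) The identity $PK=R$ is contained in (a). Multiply the kernels in $R+KHR=K$ by $(z-z')_j$, and split this factor as $(z-w)_j+(w-z')_j$ inside the integral. This gives
\[
R^{(j)}+K^{(j)}HR+KHR^{(j)}=K^{(j)},
\]
that is, $(I+KH)R^{(j)}=K^{(j)}P^*$. Apply $P$ to both sides.
\QEDA

\pf{Lemma \ref{lem:field}}
The function $\bar\Psi$ is continuous and strongly convex, so it has a unique minimizer. Its optimality condition is
\[
Y=-\int_\T\nabla\bar f\big(\psi(z)+Yb^\infty(z)\big)b^\infty(z)^\top dz .
\]
By Lemma \ref{lem:basic}(a), this implies \eqref{eq:field}. Conversely, if $\phi$ solves \eqref{eq:field}, then $Y=-\int_\T\nabla\bar f(\phi)(b^\infty)^\top$ satisfies $\psi+Yb^\infty=\phi$ and hence the optimality condition.

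Thus $\phi\mapsto\phi+K\nabla\bar f(\phi)$ is a smooth bijection of $C(\T;\R^d)$. Its derivative is $I+KH$. By Lemma \ref{lem:resolvent}(c) and the inverse function theorem, the inverse map is smooth with derivative $P$. Its second derivative is $(u,w)\mapsto-PK\nabla^3\bar f(\phi)[Pu,Pw]$. Both are bounded uniformly in $\psi$. Finally, $K\nabla\bar f(\phi)$ is smooth, so $\phi$ is $C^1$ if $\psi$ is. Differentiating \eqref{eq:field} gives $(I+KH)\partial_j\phi=\partial_j\psi$.
\QEDA

\pf{Theorem \ref{thm:rep}}
We start with the Wasserstein bound. By Lemma \ref{lem:basic}(c), we may take $z=0$. Proposition \ref{prop:stein} with $h=\nabla u$, Lemma \ref{lem:steinfactor} and Lemma \ref{lem:facts}(b) give
\begin{equation}\label{eq:err1}
W_1(\mathrm{law}(\phi(0)),\pi_f)\le2\sqrt d/\Lambda+Cd\Lambda^3Te^{-\ell^{3/2}}+2\big(M\sqrt d\,e^{-\ell}\big)^{1/2}.
\end{equation}
Let $G$ consist of the columns $G_q$ of $\psi$ with $\|q\|_\infty\le\ell^3$. Extend $\Psi_{f,G}$ to square-summable $Y$ by padding $b$ with zeros; its minimizer is still $Y_f(G)$. Both $Y_f(G)$ and $\bar Y$ lie in the ball $\|Y\|\le2AM$. On this ball, Lemma \ref{lem:basic}(a) gives
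\[
|\Psi_{f,G}-\bar\Psi|\le\rho:=M\sqrt d\,e^{-\ell}+M\,\E_z\|\psi(z)-Gb(z)\|+2AM^2e^{-\ell^2},
\]
and $\E\|\psi(z)-Gb(z)\|\le\sqrt d\,e^{-\ell^2}$ for every $z$. Adding the two strong convexity inequalities yields $\|Y_f(G)-\bar Y\|^2\le2A\rho$. Therefore
\begin{equation}\label{eq:err2}
\E\|X_f(G)b(0)-\phi(0)\|\le\sqrt{2A\,\E\rho}+(\sqrt d+2AM)e^{-\ell^2}.
\end{equation}
Since $A=\ell^4$ and $\Lambda=e^{3\ell}$, the right-hand sides of \eqref{eq:err1} and \eqref{eq:err2} sum to at most $CdMe^{-\ell/4}$. This is at most $\tau$ when $C_0$ is large.

For the free energy, consider $tf$ with $t\in[0,1]$, which is also convex and $M$-Lipschitz. The function $t\mapsto e_{tf}(G)$ is a minimum of affine functions and vanishes at $0$. It has the supergradient $F_f(X_{tf}(G))$, whose modulus is at most $|F_f(G)|+AM^2$. Using Lemma \ref{lem:basic}(c), we get
\[
\E e_f(G)=\int_0^1\E f\big(X_{tf}(G)b(0)\big)dt,\qquad\text{while}\qquad\cF(f)=\int_0^1\E_{\pi_{tf}}f\,dt .
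\]
By the Wasserstein bound for $tf$, the integrands differ by at most $M\tau$.
\QEDA

\pf{Lemma \ref{lem:sgd}}
Each update is a convex combination of points in the ball of radius $AM$, so $\|Y_t\|\le AM$. The update is a step of size $2A/(t+1)$ along an unbiased subgradient of $\Psi_{f,G}$ of norm at most $2M$. Put $a_t=\E\|Y_t-Y_f(G)\|^2$, continuing the recursion one step to define $a_{N+1}$. Expanding the square and using strong convexity gives
\[
\E\Psi_{f,G}(Y_t)-e_f(G)\le\frac{4AM^2}{t+1}+\frac{t-1}{4A}a_t-\frac{t+1}{4A}a_{t+1}.
\]
Multiply by $t$, sum over $t\le N$, and apply Jensen's inequality. This proves the first bound, and strong convexity gives the second.
\QEDA

\pf{Theorem \ref{thm:Zlower}}
The assumptions give $d\ge100M^2\ge100$. Let $W$ be drawn from the Gaussian orthogonal ensemble (GOE), with variance $1$ off the diagonal and $2$ on it. We have $\E\lambda_{\max}(W)\le2\sqrt d$. By Gaussian concentration, the event $\mathcal E=\{\|W\|_\op\le3\sqrt d\}$ has probability at least $1-2e^{-d/4}$. Set
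\[
B=\frac12I+\frac{W}{12\sqrt d},\qquad f_W(x)=M\sqrt{\inner x{Bx}} .
\]
On $\mathcal E$ we have $I/4\preceq B\preceq I$, so $f_W$ is convex, $M$-Lipschitz and minimized at $0$. The answer to a query $x$ is a function of $x$ and $Wx$. We return zero for both value and subgradient whenever $\inner x{Bx}\le0$, so that the interaction is also defined outside $\mathcal E$.

Consider an algorithm that stops after at most $d/2$ queries. Let $\Pi$ be the orthogonal projection onto the complement of their span, and let $n\ge d/2$ be its rank. Condition on the random seed and on the products $Wx$ at all queries. Then the output and $W-\Pi W\Pi$ are fixed, and $\Pi W\Pi$ is a GOE matrix on the range of $\Pi$. This standard fact \cite{SER} follows by induction: by rotational invariance, each new query reveals at most one row and column of the remaining block. In particular, $t=\tr(\Pi W\Pi)/n$ has conditional law $\mathcal N(0,2/n)$ and is independent of $W-t\Pi$. Condition on the latter matrix as well. The density of $t$ is at most $\sqrt d/3$.

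The values of $t$ for which $\mathcal E$ holds form an interval. On that interval, with $x\sim\pi_{f_W}$,
\[
\frac d{dt}\cF(f_W)=\frac M{24\sqrt d}\,\E\frac{\|\Pi x\|^2}{\sqrt{\inner x{Bx}}}\ge\frac M{24\sqrt d}\,\frac{(\E\|\Pi x\|)^2}{\E\|x\|}.
\]
By Lemma \ref{lem:facts}(a), $\E\|\Pi x\|\ge\sqrt{n-1}-M\ge0.6\sqrt d$ and $\E\|x\|\le1.1\sqrt d$. So the derivative is at least $M/80$. Within the interval, the fixed output is thus accurate only on a set of length at most $160\eps/M$. It follows that
\[
\mathbb P(\text{success and }\mathcal E)\le\frac{160\,\eps\sqrt d}{3M}\le0.27<\frac34\,\mathbb P(\mathcal E).
\]
Hence the success probability is below $3/4$ for some $W$ in $\mathcal E$.
\QEDA

\pf{Theorem \ref{thm:Zconvex}}
Integration by parts gives $d=\E_\nu\inner{\nabla f(x)}{x-x^0}\le M\sqrt{\mathcal M_2}$, so $M^2\mathcal M_2\ge1$. Let $p=\lceil C\log(1/\eps)\rceil$. By Borell's lemma for log-concave measures,
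\begin{equation}\label{eq:borell}
\nu(\|x-x^0\|>\varrho)\le2^{-p}\qquad\text{for }\varrho=Cp\sqrt{\mathcal M_2}.
\end{equation}
Let $\mu_1,\dots,\mu_p$ be the Chebyshev nodes of the first kind in $[0,\varrho^{-2}]$. Let $w_1,\dots,w_p$ be the values at $0$ of their Lagrange polynomials. Then $\mu_i\ge c/(p\varrho)^2$ and $\sum_i|w_i|\le C\log p$. For $0\le s\le\varrho^2/2$, the interpolation error formula gives
\[
\Big|1-\sum_iw_ie^{-\mu_is}\Big|\le\frac{s^p}{p!}\prod_i\mu_i\le2^{-p}.
\]
For larger $s$, the left-hand side is at most $1+C\log p$. Let $Z_\mu$ be the partition function with parameter $\mu$. Putting $s=\|x-x^0\|^2/2$ and integrating against $e^{-f}$, we obtain from \eqref{eq:borell} that
\[
\Big|Z_0-\sum_iw_iZ_{\mu_i}\Big|\le(2+C\log p)2^{-p}Z_0\le\eps Z_0/2 .
\]
Since $Z_{\mu_i}\le Z_0$, it suffices to estimate each $Z_{\mu_i}$ to relative error $c\eps/\log p$ with failure probability $1/(4p)$. Theorem \ref{thm:Z} does this with $\kappa=M^2/\mu_i=\tO(M^2\mathcal M_2)$.
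\QEDA

\pf{Proposition \ref{prop:ball}}
Choose a convex $C^2$ function $\chi$ on $[0,\infty)$ with $\chi(t)=t^2/(2A)$ for $t\le2AM$, $\chi'\le3M$ and $\chi''\le1/A$. Put
\[
h(Y)=F_{f_r}(G+Y)+\chi(\|Y\|).
\]
Then $h$ is convex, $C^2$ and $4M$-Lipschitz, and $\nabla^2h\preceq(2M/r)I$. It agrees with $\Psi_{f_r,G}$ on the unit ball around $Y_{f_r}(G)$. By convexity, it therefore suffices to reach the optimality gap $\upsilon=\zeta^2/(4A)$.

Apply Theorem \ref{thm:acc}, with the origin moved to the starting point and with
\[
\omega(s)=\frac{4M}r\Big(\frac sr\Big)^p,\qquad p=\Big\lceil\log_2\frac{128MD^2}{r\upsilon}\Big\rceil,\qquad n=\Big\lceil\Big(\frac{80D}r\Big)^{2/3}\Big\rceil .
\]
The upper bound on $\upsilon$ holds because $D,M\ge1>r$. Also $40Dn^{-3/2}\le r/2$, so the resulting gap is at most $\upsilon$. The number of oracle calls is $n$ times a polylogarithmic factor. It remains to answer each call in one round.

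Let $Y$ be the point of the call, and define
\[
\varphi(U)=h(Y+U)+\frac{4Mr}{p+2}\Big(\frac{\|U\|}r\Big)^{p+2}.
\]
Then $\nabla\varphi(U)=\nabla h(Y+U)+\omega(\|U\|)U$, and the global minimizer of $\varphi$ has norm at most $r$. Let $a=\sqrt{1-r^2}$, let $z\in\T$ be uniform, and let $\xi\sim\gamma$. For $\|U\|\le r$, set $w=aUb(z)/r$, so that $\|w\|\le1$. A Gaussian change of measure gives
\[
\nabla F_{f_r}(G+Y+U)=\E\Big[a\,e^{\inner w\xi-\|w\|^2/2}\,f'\big(a(G+Y)b(z)+r\xi\big)\,b(z)^\top\Big].
\]
The matrix in brackets has second moment at most $eM^2$, and its query point does not depend on $U$. After one round of $N$ such queries, we can therefore run $N$ steps of the projected stochastic gradient method for $\varphi$ on the ball $\|U\|\le r$. The averaged iterate $\bar U$ satisfies $\E\varphi(\bar U)-\min\varphi\le CMr/\sqrt N$.

We have $\|\nabla\varphi(\bar U)\|\le8M$, and $\nabla\varphi$ is $(CpM/r)$-Lipschitz on the ball of radius $r(1+1/p)$. A gradient step of size $r/(CpM)$ from $\bar U$ stays in that ball. The descent inequality then gives
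\[
\E\|\nabla\varphi(\bar U)\|^2\le\frac{CpM}r\big(\E\varphi(\bar U)-\min\varphi\big)\le\frac{CpM^2}{\sqrt N}.
\]
The same queries with $U=0$ estimate $\nabla h(Y)$ with mean squared error at most $M^2/N$. By Markov's inequality and a union bound, a polynomial $N$ makes all calls $\delta$-accurate with probability at least $1-\zeta$.
\QEDA

\pf{Theorem \ref{thm:par}}
By the choice of $J$, we have $M\le1/r\le3M\sqrt{\log(1/\eps_1)}$. Hence $D_j/r_j\le8\sqrt A(M+1/r)=\tO(M)$. Proposition \ref{prop:ball} gives the stated numbers of rounds and queries.

Since $M\tau\le1$, Proposition \ref{prop:path} shows that $\|X_{f_{r_j}}(G)-X_{f_{r_{j-1}}}(G)\|$ has mean at most $\sqrt{2A}(3Mr_j+4)$. This quantity is a $2$-Lipschitz function of $G$. It therefore exceeds its mean by $\sqrt A$ with probability at most $e^{-A/8}\le\tau$, and otherwise it is at most $D_j-\tau$. Also $Y^0=Y_{f_1}(G)$, because $f_1$ is constant. By induction on $j$, with probability at least $1-2J\tau$ we have
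\[
\|\hat y-y\|\le\tau,\qquad\text{where }y=X_{f_r}(G)b(0).
\]

Fix a Borel set $E\subset\R^d$. For $u\in\R^d$, let $x_u\sim\mathcal N(\sqrt{1-r^2}\,u,r^2I)$ and define
\[
w_u=e^{f_r(u)-f(x_u)-1},\qquad \Gamma_E(u)=\E\big[\mathbf 1_E(x_u)\min\{1,w_u\}\big].
\]
The function $t\mapsto\min\{1,e^t\}$ is $1$-Lipschitz, and the laws of $x_u$ and $x_{u'}$ are within total variation distance $\|u-u'\|/r$. So $\Gamma_E$ takes values in $[0,1]$ and has Lipschitz constant at most $M+1/r\le2/r$. The average in step 4 differs from $f_r(\hat y)$ by at most $Mr/\sqrt n\le\eps_1$ in expectation. Theorem \ref{thm:rep} for $f_r$ now gives
\[
\big|\mathbb P(\text{accept},\,x\in E)-\E_{\pi_{f_r}}\Gamma_E\big|\le\eps_1+2J\tau+4\tau/r\le7\eps_1 .
\]
Let $s=(Mr)^{-2}\ge1$. By Gaussian concentration, for every $u$,
\[
\E(w_u-1)_+\le\E w_u^s\le e^{-s+s^2M^2r^2/2}=e^{-s/2}\le\eps_1 .
\]
If $u\sim\gamma$, then $x_u\sim\gamma$. Consequently,
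\[
\E_{u\sim\pi_{f_r}}\E\big[\mathbf 1_E(x_u)w_u\big]=\alpha\,\pi_f(E),\qquad\alpha=e^{\cF(f_r)-\cF(f)-1}\ge1/e,
\]
where the inequality comes from Proposition \ref{prop:path}. Thus $|\mathbb P(\text{accept},\,x\in E)-\alpha\pi_f(E)|\le8\eps_1$ for every $E$. Each trial accepts with probability at least $1/4$, and an accepted point is within $64\eps_1=\eps/2$ of $\pi_f$ in total variation. All trials reject with probability at most $\eps/2$.
\QEDA

\pf{Theorem \ref{thm:parlower}}
Let $N=\lfloor c\kappa^{1/3}/\log^{3/2}(Q\kappa)\rfloor$. We may assume that $N$ exceeds a universal constant. For small $c$, Theorem \ref{thm:shield} applies and $480\sqrt{dN}\le M$. Let $h$ be the function it provides. After one round of queries, we may subtract a constant so that $h(0)=0$.

We first extend $h$ from the unit ball. For $x\in\R^d$, put $t=\max\{1,\|x\|\}$, $u=x/t$ and
\[
\tilde h(x)=t\,h(u)+8(t-1).
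\]
Since $h(u)\ge-4$, we have $\tilde h(x)\ge h(u)\ge h^*$. Let $v\in\partial h(u)$ and $a=h(u)-\inner vu+8\in[0,16]$. For any $x'$, with $t'=\max\{1,\|x'\|\}$, the subgradient inequality gives
\[
\tilde h(x')\ge\inner v{x'}+at'-8 .
\]
Bound $t'$ below by $1$ if $\|x\|\le1$, and by $\inner u{x'}$ otherwise. In both cases this gives an affine minorant of $\tilde h$ that is exact at $x$, with slope $v$ or $v+au$. Hence $\tilde h$ is convex and $20$-Lipschitz. A query to $\tilde h$ is answered by one query to $h$ in the unit ball.

Set $f(x)=24d\sqrt N\,\tilde h(x/\sqrt d)$, which is convex and $M$-Lipschitz. Lemma \ref{lem:facts}(c) gives
\[
\E_{\pi_f}f\le\min g+d\le24d\sqrt N\,h^*+3d/2 .
\]
So the nonnegative variable $\tilde h(x/\sqrt d)-h^*$ has mean at most $1/(16\sqrt N)$ under $\pi_f$. It is below $1/(4\sqrt N)$ with probability at least $3/4$. Run the sampler on $f$, divide its output by $\sqrt d$, and query the projection $u$ of the result onto the unit ball. With probability at least $1/2$ we have $h(u)-h^*<1/(4\sqrt N)$. If the sampler used at most $N-2$ rounds, this would contradict Theorem \ref{thm:shield}.
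\QEDA

\pf{Theorem \ref{thm:parconvex}}
Take $p$ and $\varrho$ as in \eqref{eq:borell}, and let $\mu=\varrho^{-2}$. Draw $x$ from $e^{-g}/Z$ and accept it with probability
\[
\min\big\{1,e^{(\mu\|x-x^0\|^2-1)/2}\big\}\ge e^{-1/2}.
\]
An accepted point has density proportional to $e^{-f}\min\{1,e^{(1-\mu\|x-x^0\|^2)/2}\}$. This function equals $e^{-f}$ on the ball of radius $\varrho$ around $x^0$ and is smaller outside it. By \eqref{eq:borell}, the accepted point is within $2^{-p}\le\eps/3$ of $\nu$ in total variation. Run $\cO(\log(1/\eps))$ trials in parallel, so that all of them reject with probability at most $\eps/3$. Generate their proposals by Theorem \ref{thm:par}, with errors summing to $\eps/3$. Here $\kappa=M^2\varrho^2=\tO(M^2\mathcal M_2)$, which gives the stated bounds.
\QEDA

\end{document}
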